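\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Zb}{\bar Z}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]

\title{How Close Must Patches Be for a Convolutional Filter\\ to Be Easy to Learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
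\maketitle

\begin{abstract}
We find the exact amount of similarity between patches that guarantees efficient learning of a ReLU convolutional filter with average pooling. Let $\delta$ bound the fraction of a patch's second moment that pooling removes, and let $\gamma$ be a fraction that every half-space retains. If $\delta\le\gamma$, a stochastic first-order method learns the filter from any initialization, however the patches overlap or depend on one another. For every $\delta>\gamma$, learning is NP-hard with two patches and exact labels, and it is hard for improper learners if local pseudorandom generators exist. We also settle the agnostic problem up to constants. If some filter has squared loss $\nu^2$, then for each fixed $\gamma$ the least loss that can be guaranteed in polynomial time has order $\sqrt{(\gamma-\delta)^2+\nu^2}-(\gamma-\delta)$. For proper learning with vanishing label noise, the threshold does not move even if every patch is uniform on the sphere.
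\end{abstract}

\section{Introduction}
\label{sec:intro}

A ReLU filter followed by average pooling is the smallest model in which weight sharing meets a nonlinearity, and it is a standard test case for the theory of convolutional networks. With one patch it is a single neuron, which can be learned efficiently under every bounded input distribution \citep{kakade}. With more patches, fitting it is NP-hard \citep{bg}. Most positive results avoid this hardness by assuming that the whole input is Gaussian \citep{tian,bg} or symmetric about the origin \citep{gkm}.

\citet{dlt} proposed an explanation that needs no symmetry: a filter should be easy to learn when the patches of an input are \emph{close} to one another and their distribution is \emph{smooth}. They proved a sufficient condition of this kind, assuming exact labels, a good initialization and control of the patches near the decision boundary. This leaves open how close the patches must be, and whether anything prevents efficient learning when they are further apart. The same authors also asked what happens when the labels do not come from a filter.

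We answer these three questions. An input is a list of patches $Z=(Z_1,\dots,Z_k)\in\R^{p\times k}$, and a filter $w\in\R^p$ predicts
\[
f(w,Z)=\frac1k\sum_{i=1}^k\sigma(w^\top Z_i),\qquad \sigma(t)=\max(t,0).
\]
The learner receives independent copies of a pair $(Z,y)$. A predictor $h$ has loss $\ell(h)=\E(h(Z)-y)^2$, and $\ell(w)$ is the loss of $f(w,\cdot)$. Let $\Zb=\frac1k\sum_iZ_i$, and let $X$ be one of the $k$ patches, chosen uniformly. Define
\[
\Sigma=\E[XX^\top],\qquad W=\E[(X-\Zb)(X-\Zb)^\top],\qquad A_u=\E[XX^\top\ind{u^\top X\ge0}].
\]

\begin{defn}[Closeness and Smoothness]\label{def:main}
The input distribution is \emph{$\delta$-close} if $W\preceq\delta\Sigma$. It is \emph{$\gamma$-smooth} if $A_u\succeq\gamma\Sigma$ for every $u\in\R^p$.
\end{defn}

Both properties are unchanged by an invertible linear map of the patch space. Since $W=\Sigma-\E[\Zb\Zb^\top]$, every distribution is $1$-close. Smoothness depends only on the law of one patch. Its largest possible value is $\gamma=1/2$, which holds whenever that law is symmetric.

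Our upper bounds use the Convotron update of \citet{gkm}, with projection $\Pi$ onto the unit ball and a fresh sample at each step:
\begin{equation}\label{eq:update}
w_{t+1}=\Pi\big(w_t-\eta\,(f(w_t,Z)-y)\,\Zb\big).
\end{equation}
This is stochastic gradient descent with the derivative of the ReLU replaced by $1$. The algorithm is theirs. Our contributions are the following.

\begin{itemize}
\item \textbf{A Sharp Threshold for Learnability.} With exact labels, the class of $\delta$-close, $\gamma$-smooth distributions is learnable in polynomial time \emph{if and only if $\delta\le\gamma$}. Up to and including the threshold, \eqref{eq:update} reaches loss $\epsilon$ from $O(p/\epsilon)$ samples, for any number of patches. Beyond it, proper learning is NP-hard, and improper learning is hard under a standard cryptographic assumption.

\item \textbf{The Optimal Loss for Arbitrary Labels.} If some filter has loss at most $\nu^2$, then \eqref{eq:update} reaches loss $O(\Phi(\gamma-\delta,\nu))$, where
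\begin{equation}\label{eq:phi}
\Phi(\Delta,\nu)=\sqrt{\Delta^2+\nu^2}-\Delta .
\end{equation}
For each fixed $\gamma$, no efficient algorithm improves on this by more than a constant factor, uniformly in $\delta$ and $\nu$. In particular, the best approximation ratio diverges like $1/(\gamma-\delta)$ at the threshold.

\item \textbf{Smoother Patches Do Not Help.} If every patch is exactly uniform on the sphere, proper learning with polynomially small label noise is still NP-hard for every $\delta>1/2$.
\end{itemize}

\subsection{Related Works}
\label{sec:rel}

The two quantities in Definition~\ref{def:main} are modelled on those of \citet{dlt}. They measure smoothness on the region where both student and teacher are active, and closeness by angles and by cross-covariances of activation regions. Their theorems concern the exact gradient, and their hypotheses and ours are not nested. We borrow their strategy of writing the progress of one step as a sum of terms with known signs.

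\citet{gkm} analyze Convotron when $Z$ and $-Z$ have the same joint law, the label noise has mean zero, and $\E[\Zb\Zb^\top]$ is well conditioned. Symmetry makes the expected update linear in $w$. In our setting it is nonlinear, and in general it is not a gradient. Later work treats unknown output weights under symmetric or Gaussian inputs \citep{dugoel,caogu}, or estimates filters through the score function of the input \citep{yang}. We know of no earlier threshold in terms of patch similarity with matching upper and lower bounds.

For $k=1$, update \eqref{eq:update} is the GLM-tron of \citet{kakade}, which descends the convex loss of \citet{auer}. \citet{jn} study it as a monotone operator. Agnostic guarantees for one neuron are known: loss $O(\nu)$ under weak assumptions \citep{frei,gollakota}, and loss $O(\nu^2)$ under distributional assumptions \citep{dgkks,wang}. The margin condition of \citet{wang} is a relative of $\gamma$-smoothness. Once Lemma~\ref{lem:key} below is available, our convergence proof follows this literature.

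On the negative side, \citet{bg} prove NP-hardness for unrestricted inputs. \citet{dv} derive hardness of improperly learning fully connected networks from local pseudorandom generators, and we use their assumption and their method of turning a learner into a distinguisher. \citet{dkmr} give evidence that one neuron admits no distribution-free constant-factor approximation. The new element in our lower bounds is an embedding that places a hard problem arbitrarily near the boundary of the easy region.

\subsection{Organization}
Section~\ref{sec:warm} explains both sides of the threshold for two patches. Section~\ref{sec:main} states the general upper and lower bounds and gives examples. Section~\ref{sec:con} lists what remains open. The proofs are in the Appendix.

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $\preceq$ for the semidefinite order, and $e_j$ for a coordinate vector. For numbers $a_1,\dots,a_k$, we put $\bar a=\frac1k\sum_ia_i$ and $\Var_k(a)=\overline{a^2}-\bar a^2$. A learner is \emph{proper} if it returns a filter. In the lower bounds all parameters are rational, and learners read real numbers to polynomially many bits. Our reductions can generate such samples up to exponentially small error in total variation, which we ignore.

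\section{Warm Up: Two Patches and Exact Labels}
\label{sec:warm}

Suppose that $k=2$, that $y=f(w_*,Z)$ with $\norm{w_*}\le1$, and that the law of $X$ is symmetric. Then $\gamma=1/2$, although the joint law of $(Z_1,Z_2)$ may be far from symmetric. Since
\begin{equation}\label{eq:two}
v^\top Wv=\tfrac12v^\top\Sigma v-\tfrac12\E[(v^\top Z_1)(v^\top Z_2)],
\end{equation}
the condition $\delta\le\gamma$ says that the two patches are nonnegatively correlated in every direction.

\begin{thm}\label{thm:two}
In this setting, let $\Sigma\preceq I$ and $\norm{Z_i}\le2\sqrt p$.
\begin{enumerate}
\item If $\E[(v^\top Z_1)(v^\top Z_2)]\ge0$ for all $v$, then \eqref{eq:update} finds a filter of expected loss at most $\epsilon$ in $O(p/\epsilon)$ steps.
\item Fix $\rho\in(0,1]$, and assume only that $\E[(v^\top Z_1)(v^\top Z_2)]\ge-\rho\,v^\top\Sigma v$ for all $v$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm always finds a filter of expected loss at most $c\rho$, where $c>0$ is an absolute constant.
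\end{enumerate}
\end{thm}

The first part rests on an identity that holds for each input and for any $k$. Put $v=w-w_*$, $a_i=v^\top Z_i$ and $b_i=\sigma(w^\top Z_i)-\sigma(w_*^\top Z_i)$. To first order, one step of \eqref{eq:update} decreases $\norm v^2$ by $2\eta\,\bar a\bar b$. Expanding the variances shows that
\begin{equation}\label{eq:identity}
2\,\bar a\,\bar b=\bar b^{\,2}+\Big(\overline{ab}-\Var_k(a)\Big)+\overline{b(a-b)}+\Var_k(a-b).
\end{equation}
The first term is the loss on this input. The last two are nonnegative, because $b_i$ lies between $0$ and $a_i$. In the remaining bracket, smoothness bounds $\E\,\overline{ab}$ from below and closeness bounds $\E\Var_k(a)$ from above.

\begin{lem}\label{lem:key}
Let $k$ and the input distribution be arbitrary, and suppose that $A_u-W\succeq\Delta I$ for all $u$, where $\Delta\in\R$. Then for all $w,w_*$,
\[
2\,\E\big[(f(w,Z)-f(w_*,Z))\,\Zb\big]^\top(w-w_*)\ \ge\ \E\big(f(w,Z)-f(w_*,Z)\big)^2+\Delta\norm{w-w_*}^2 .
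\]
\end{lem}

To see why the condition cannot be relaxed, let $w_*=(1,u)$ with $u\in\{\pm1\}^n$, and let $\zeta$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$. Consider two equally likely kinds of input:
\[
Z_1=(1,\zeta),\quad Z_2=(1,-\zeta),\quad y=1;\qquad\qquad Z_1=Z_2=(-1,\zeta),\quad y=0 .
\]
The patches agree where the ReLU is off, and their last $n$ coordinates cancel where it is on. This distribution lies exactly on the threshold, and its labels reveal nothing about $u$. We can therefore generate it without knowing $u$, and mix in a fraction $q$ of inputs that encode a hard problem about $u$. Doing so raises $\delta$ by at most $q$, while an efficient learner incurs loss of order $q$.

\section{Main Results for Learning a Convolutional Filter}
\label{sec:main}

We now allow any number of patches and arbitrary labels. The first theorem needs no density, no margin and no lower bound on the eigenvalues of $\Sigma$.

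\begin{thm}\label{thm:upper}
Suppose that $\Sigma\preceq I$, that $\norm{\Zb}\le R$ almost surely, and that $\ell(w_*)\le\nu^2\le1$ for some $\norm{w_*}\le1$. Suppose that $A_u-W\succeq\Delta I$ for all $u$, where $\Delta\le1/2$ may be negative. Run \eqref{eq:update} with $\eta=1/(4R^2)$ from any $w_0$ in the unit ball. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\,\ell(w_t)\le24\,\Phi(\Delta,\nu)+\frac{64R^2}{T}.
\]
If $\Delta>0$, then also
\[
\E\norm{w_T-w_*}^2\le\Big(1-\frac{\Delta}{8R^2}\Big)^T\norm{w_0-w_*}^2+\frac{5\nu^2}{\Delta^2}.
\]
\end{thm}

The step size does not depend on $\Delta$, $\nu$ or $k$. With exact labels and $\Delta>0$, the filter itself is recovered at a linear rate. To state the converse we fix a normalization.

\begin{defn}\label{def:class}
Let $\gamma\in(0,1/2]$ and $\delta,\nu\in[0,1]$. The class $\cC(\gamma,\delta,\nu)$ consists of the $\delta$-close, $\gamma$-smooth distributions with $\frac12I\preceq\Sigma\preceq I$, with $\norm{Z_i},|y|\le2\sqrt p$ almost surely, and with $\ell(w_*)\le\nu^2$ for some $\norm{w_*}\le1$.

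A learner \emph{attains loss $\epsilon$ with exponent $b$} if the following holds for each fixed $k$ and all sufficiently large $p$. On every distribution in the class, it runs in time $p^b$ and returns a predictor that can be evaluated in time $p^b$ and has expected loss at most $\epsilon$.
\end{defn}

The condition on $\Sigma$ amounts to approximately whitening the patches, which changes neither $\gamma$ nor $\delta$. An algorithm that runs in time $\mathrm{poly}(p,k,1/\epsilon)$ has one exponent $b$ that serves for all fixed $k$ and $\epsilon$. For improper learners we use the assumption of \citet{dv} on the generator of \citet{goldreich}.

\begin{asmp}[Local Pseudorandom Generators]\label{asmp:prg}
For every $s>1$ there are an integer $d$ and a predicate $P:\{\pm1\}^d\to\{0,1\}$ with the following property. Let $u$ be uniform on $\{\pm1\}^n$, and let $S_1,\dots,S_{n^s}$ be independent uniform ordered $d$-tuples of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $P(u_{S_1}),\dots,P(u_{S_{n^s}})$ from independent uniform bits with advantage more than $1/3$.
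\end{asmp}

\begin{thm}[Main Theorem]\label{thm:main}
Let $\Phi=\Phi(\gamma-\delta,\nu)$ and $\Psi=\max\{\gamma\Phi,\ \delta-\gamma\}$. The following hold on $\cC(\gamma,\delta,\nu)$.
\begin{enumerate}
\item A uniformly chosen iterate among the first $T$ of \eqref{eq:update} has expected loss at most $48\Phi+256p/T$.
\item If $\Phi>0$ and $\mathrm{NP}\ne\mathrm{RP}$, no proper learner attains loss $c\Psi$ with any exponent. Here $c>0$ is an absolute constant. When $\nu=0$, this holds already for $k=2$.
\item If $\Phi>0$ and Assumption~\ref{asmp:prg} holds, no learner attains loss $c_b\Psi$ with exponent $b$. Here $c_b>0$ depends only on $b$.
\end{enumerate}
\end{thm}

Since $\Phi(\gamma-\delta,0)=2\max(\delta-\gamma,0)$, we obtain the threshold.

\begin{cor}\label{cor:threshold}
Under Assumption~\ref{asmp:prg}, the class $\cC(\gamma,\delta,0)$ can be learned to loss $\epsilon$ in time $\mathrm{poly}(p,k,1/\epsilon)$ if and only if $\delta\le\gamma$. For proper learning, the same equivalence holds if $\mathrm{NP}\neq\mathrm{RP}$.
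\end{cor}

For fixed $\gamma$, the best loss available in polynomial time thus has three regimes:
\[
\Phi\ \asymp\
\begin{cases}
\nu^2/(\gamma-\delta)&\text{if }\delta<\gamma-\nu,\\
\nu&\text{if }|\delta-\gamma|\le\nu,\\
\delta-\gamma&\text{if }\delta>\gamma+\nu.
\end{cases}
\]
The transition is purely computational. For every $\gamma$ and $\delta$, minimizing the empirical loss over a fine net of the unit ball gives loss $\nu^2+\epsilon$ from $\mathrm{poly}(p,1/\epsilon)$ samples, by Hoeffding's inequality and a union bound.

The first part of the theorem would be false for small-step descent along the exact gradient, as a version of an example of \citet{ys} shows. Take $k=1$, let $X$ be uniform on $\{\pm\sqrt p\,e_j\}$, and let $w_*$ have entries $\pm1/\sqrt p$. Then $\delta=0$ and $\gamma=1/2$. A coordinate $w_j$ of the wrong sign contributes $(w_j^2+1/p)/2$ to $\ell$, so gradient steps of size less than $1$ never correct that sign. From a uniformly random point of the ball, the expected loss stays at least $1/4$.

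\subsection{Which distributions lie on the easy side?}
\label{sec:examples}

The two conditions can be checked separately, and neither involves the teacher.

\begin{thm}\label{thm:examples}
\begin{enumerate}
\item If $X$ is symmetric, the input is $\frac12$-smooth. If $X$ is log-concave with mean zero, it is $\frac1{12e^3}$-smooth.
\item If all patches have unit norm and make an angle at most $\rho<\pi/2$ with $\Zb$, then $W\preceq(\sin^2\rho)I$.
\item Let $Z_i=(x_i,\dots,x_{i+p-1})$, where $\E[x_jx_l]=\int e^{\mathrm{i}(j-l)\omega}\,d\mu(\omega)$ for a finite measure $\mu$ on $[-\pi,\pi]$. Put $D_k(\omega)=\frac1k\sum_{j=1}^ke^{\mathrm{i}j\omega}$. If $|D_k|^2\ge1-\delta$ on the support of $\mu$, the input is $\delta$-close.
\end{enumerate}
\end{thm}

The second part is the geometric setting of \citet{dlt}. There, Theorem~\ref{thm:upper} gives global convergence as soon as $A_u\succeq(\sin^2\rho)I$ for all $u$. The third part concerns convolution with stride one. Together with the first, it shows that a stationary signal with symmetric patches is easy whenever its spectrum lies in the half-power band of the pooling window, whatever the length of the filter.

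Closeness has to be measured direction by direction, as in Definition~\ref{def:main}. Euclidean closeness is enough only on a scale that shrinks with the dimension.

\begin{cor}\label{cor:angle}
Consider the distributions in $\cC(\frac12,1,0)$ that satisfy $\norm{Z_i-\Zb}\le\rho\norm{Z_i}$ for all $i$ almost surely. They can be learned in time $\mathrm{poly}(p,k,1/\epsilon)$ if $\rho\le\frac12p^{-1/2}$. Under Assumption~\ref{asmp:prg}, they cannot if $\rho=p^{-1/2+a}$ for a fixed $a>0$.
\end{cor}

\subsection{The Limits of Smoothness}
\label{sec:sphere}

The hard instances in Theorem~\ref{thm:main} are discrete. \citet{dlt} point out that the earlier hardness constructions are discrete too, and they regard rotationally invariant patches as the smoothest case. One might hope for a larger threshold there.

\begin{thm}\label{thm:sphere}
Fix $\delta\in(1/2,1]$ and an integer $b\ge11$. Consider the distributions in $\cC(\frac12,\delta,p^{-b})$ in which every patch is uniform on the sphere of radius $\sqrt p$. Unless $\mathrm{NP}=\mathrm{RP}$, no proper learner running in time $\mathrm{poly}(p,k)$ has expected loss at most $p^{-10}$ on all of them for all large $p$.
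\end{thm}

For $\delta\le1/2$, Theorem~\ref{thm:main} gives loss $O(p^{-b})$ in polynomial time. So the threshold for this task is exactly $1/2$. Here the law of a single patch carries no information, and all of the difficulty lies in how patches are grouped into inputs.

\section{Conclusions and Future Works}
\label{sec:con}

Closeness and smoothness guarantee that a convolutional filter can be learned efficiently exactly when $\delta\le\gamma$. The gap $\gamma-\delta$ also determines the cost of label noise, and one simple iteration is optimal throughout.

Our lower bounds concern the worst case over a class, and their instances use non-overlapping patches. Distributions with more structure, such as jointly symmetric ones, can be easy when $\delta>\gamma$. Three questions remain. First, with noisy labels our upper and lower bounds can differ by a factor of order $1/\gamma$, and we do not know the right dependence as $\gamma\to0$. Second, Theorem~\ref{thm:sphere} covers neither exact labels nor improper learners. Third, the exact gradient needs stronger hypotheses than ours, and a sharp condition for it would be interesting.

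\appendix
\section{Proofs and Additional Lemmas}

\subsection{Proofs of the Results in Section~\ref{sec:warm}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Use the notation of \eqref{eq:identity}. That identity follows on substituting
\[
\Var_k(a-b)=\Var_k(a)+\overline{b^2}-\bar b^{\,2}-2\overline{ab}+2\bar a\bar b
\]
into its right side. Integrating along the segment from $w_*$ to $w$ gives
\[
b_i=a_i\int_0^1\ind{(w_*+sv)^\top Z_i\ge0}\,ds .
\]
Hence $b_i(a_i-b_i)\ge0$ and $\E\,\overline{ab}=\int_0^1v^\top A_{w_*+sv}v\,ds$. Also $\E\Var_k(a)=v^\top Wv$. Drop the last two terms of \eqref{eq:identity} and take expectations:
\[
2\,\E[\bar a\bar b]\ge\E\,\bar b^{\,2}+\int_0^1v^\top(A_{w_*+sv}-W)v\,ds\ge\E\,\bar b^{\,2}+\Delta\norm v^2 .
\]
This is the claim, since $\bar a=v^\top\Zb$ and $\bar b=f(w,Z)-f(w_*,Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By \eqref{eq:two} and Theorem~\ref{thm:examples}, the first part is Theorem~\ref{thm:upper} with $\Delta=\nu=0$. The second is part 2 of Theorem~\ref{thm:main} with $\gamma=1/2$, $\delta=(1+\rho)/2$ and $\nu=0$. For $\gamma=1/2$, the instances constructed in Lemma~\ref{lem:embed} below have symmetric $X$.
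\end{proof}

\subsection{Proofs of the Upper Bounds in Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on $w_t$. Put
\[
v=w_t-w_*,\qquad r_t=\norm v\le2,\qquad \xi=y-f(w_*,Z),\qquad D_t=\E_Z\big(f(w_t,Z)-f(w_*,Z)\big)^2,
\]
and let $g=(f(w_t,Z)-y)\Zb$. Since $\E[\Zb\Zb^\top]\preceq\Sigma\preceq I$, Cauchy--Schwarz gives $|\E[\xi\,v^\top\Zb]|\le\nu r_t$. Lemma~\ref{lem:key} therefore yields
\[
2\,\E[g]^\top v\ge D_t+\Delta r_t^2-2\nu r_t .
\]
Moreover $\ell(w_t)\le2D_t+2\nu^2$, so $\eta^2\E\norm g^2\le\eta^2R^2\ell(w_t)\le\frac\eta2(D_t+\nu^2)$. Projection does not increase the distance to $w_*$. Thus
\begin{equation}\label{eq:step}
\E[r_{t+1}^2\mid w_t]\le r_t^2-\frac\eta2D_t+\frac\eta2\nu^2+\eta\,(2\nu r_t-\Delta r_t^2).
\end{equation}

Write $\Phi=\Phi(\Delta,\nu)$. By \eqref{eq:phi}, we have $\nu^2=\Phi\,(\Phi+2\Delta)$ and $0\le\Phi+2\Delta\le\nu+2\max(\Delta,0)\le2$. In particular $\nu^2\le2\Phi$. The AM--GM inequality gives $2\nu r\le2\Phi+\frac12(\Phi+2\Delta)r^2$. So for $0\le r\le2$,
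\[
2\nu r-\Delta r^2\le2\Phi+\tfrac12\Phi r^2\le4\Phi .
\]
Summing \eqref{eq:step} over $t<T$ now gives
\[
\frac1T\sum_{t<T}\E D_t\le\frac{8}{\eta T}+\nu^2+8\Phi .
\]
The first claim follows from $\ell(w_t)\le2D_t+2\nu^2$ and $\nu^2\le2\Phi$.

If $\Delta>0$, use $2\nu r\le\Delta r^2/2+2\nu^2/\Delta$ in \eqref{eq:step} to get
\[
\E r_{t+1}^2\le\Big(1-\frac{\eta\Delta}2\Big)\E r_t^2+\eta\nu^2\Big(\frac12+\frac2\Delta\Big).
\]
The contraction factor lies in $(0,1)$, because $\Delta I\preceq A_0-W=\E[\Zb\Zb^\top]\preceq R^2I$. On iterating, the additive terms sum to at most $\nu^2(1/\Delta+4/\Delta^2)\le5\nu^2/\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We have $A_u-W\succeq(\gamma-\delta)\Sigma$. Apply Theorem~\ref{thm:upper} with $R^2=4p$, taking $\Delta=\gamma-\delta$ if this is at most zero and $\Delta=(\gamma-\delta)/2$ otherwise. In the second case, the formula $\Phi(\Delta,\nu)=\nu^2/(\sqrt{\Delta^2+\nu^2}+\Delta)$ shows that halving $\Delta$ at most doubles $\Phi$.
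\end{proof}

Call a law \emph{$\gamma$-balanced} if it is a mixture of laws that put mass $t$ at a point $z$ and mass $1-t$ at $-z$, with $t\in[\gamma,1-\gamma]$. Every closed half-space through the origin contains $z$ or $-z$. Hence the input is $\gamma$-smooth whenever $X$ is $\gamma$-balanced.

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
(1) A symmetric law is $\frac12$-balanced. For the log-concave case we use two facts from \citet{lv}. A half-space containing the mean of a log-concave law has probability at least $1/e$. A log-concave density on $\R$ with variance $1$ is at most $1$. Scale $v$ so that $v^\top\Sigma v=1$, the case $v^\top\Sigma v=0$ being trivial. Then $v^\top X$ is log-concave with variance $1$, and
\[
v^\top A_uv=\int_0^\infty2t\,\prob[u^\top X\ge0,\ |v^\top X|>t]\,dt\ge\int_0^{1/(2e)}2t\Big(\frac1e-2t\Big)dt=\frac1{12e^3}.
\]

(2) Projecting the patches onto the direction of $\Zb$ gives $\norm{\Zb}\ge\cos\rho$. So $\tr\,W=1-\E\norm{\Zb}^2\le\sin^2\rho$.

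(3) Put $\hat v(\omega)=\sum_jv_je^{\mathrm{i}j\omega}$. Then $v^\top\Sigma v=\int|\hat v|^2d\mu$ and $\E(v^\top\Zb)^2=\int|\hat v|^2|D_k|^2d\mu$. Their difference $v^\top Wv$ is at most $\delta\,v^\top\Sigma v$.
\end{proof}

\subsection{Proofs of the Lower Bounds in Section~\ref{sec:main}}

Let $p=n+1$ with $n\ge36$. Number the coordinates $0,\dots,n$, and put $\Sigma_0=\diag(1,\frac1n,\dots,\frac1n)$.

\begin{defn}\label{def:core}
A \emph{core of size $m$} is a distribution of $(a^1,\dots,a^m,\tau)$, with $a^i\in\R^p$, $\norm{a^i}\le1$ and $\tau\in[0,1]$, such that $\frac1m\sum_i\E[a^i(a^i)^\top]\preceq\Sigma_0$. The \emph{error} of a function $\tilde h$ of $a=(a^1,\dots,a^m)$ is $\E(\tilde h(a)-\tau)^2$. The error of a vector $v$ is that of the function $\frac1m\sum_i|v^\top a^i|$. A \emph{solution} is a vector $u\in\{\pm1\}^p$ with $u_0=1$ and error zero.
\end{defn}

We first embed an arbitrary core near the threshold, and then construct two hard cores.

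\begin{lem}[Embedding]\label{lem:embed}
Let $\alpha\in[0,\gamma/5]$, $q\in(0,1/4]$ and $\lambda\in(0,1]$ be rationals with
\begin{equation}\label{eq:budget}
q\le\alpha/2+\delta-\gamma,\qquad\alpha\lambda\le\nu .
\end{equation}
Let $k$ be a multiple of $2m$ such that $\alpha k$ is an integer. There is an efficient randomized map from samples of a core of size $m$ to pairs $(Z,y)$, with two properties.
\begin{enumerate}
\item If the core has a solution, the law of $(Z,y)$ belongs to $\cC(\gamma,\delta,\nu)$.
\item Any predictor $h$ can be efficiently converted into a function with error at most $16\,\ell(h)/(q\lambda^2)$ on the core. A filter is converted into a vector.
\end{enumerate}
\end{lem}

\begin{proof}
We describe the pair before a final rescaling. Put $\theta=(\gamma-\alpha)/(1-\alpha)$. Since $\theta\ge\gamma-\alpha$ and $\gamma-\theta=\alpha(1-\gamma)/(1-\alpha)$, we have
\begin{equation}\label{eq:theta}
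4\alpha\le\theta\le\gamma-\alpha/2,\qquad\theta+(1-\theta)\alpha=\gamma .
\end{equation}
Let $\zeta$ be a uniformly random signed coordinate vector in $\R^n$. Generate one of three types of input.
\begin{enumerate}
\item[I.] With probability $(1-q)\theta$, half of the patches are $(1,\zeta)$ and half are $(1,-\zeta)$. The label is $1$.
\item[II.] With probability $(1-q)(1-\theta)$, a fraction $\alpha$ of the patches are $(1,\zeta)$ and the rest are $(-1,\zeta)$. The label is $\alpha$.
\item[III.] With probability $q$, the patches are the $2m$ vectors $\pm(\lambda a_0^i,a_1^i,\dots,a_n^i)$, each repeated $k/(2m)$ times. The label is $\lambda\tau/2$.
\end{enumerate}

\emph{Labels.} Let $u$ be a solution, and consider the filter $(1,\lambda u_1,\dots,\lambda u_n)$. Its responses are $1\pm\lambda\ge0$ on the patches $(1,\pm\zeta)$, and $-1\pm\lambda\le0$ on $(-1,\zeta)$. So it is exact on type I and errs by $\alpha\lambda$ on type II. On type III it outputs $\frac{\lambda}{2m}\sum_i|u^\top a^i|=\lambda\tau/2$. Its loss is at most $\alpha^2\lambda^2\le\nu^2$.

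\emph{Smoothness.} Given that the type is I or II, \eqref{eq:theta} shows that $X$ has the law of $(1,\zeta)$ times an independent sign that is positive with probability $\gamma$. This law is $\gamma$-balanced and has second moment $\Sigma_0$. Given type III, $X$ is symmetric. So $X$ is $\gamma$-balanced overall, and it is symmetric when $\gamma=1/2$.

\emph{Closeness.} Let $H$ be the second moment of $X$ given type III. Since $\Sigma_0$ is diagonal and $\lambda\le1$, we have $H\preceq\Sigma_0$. Given that the type is I or II, the second moment of $X-\Zb$ is
\[
\diag\Big(4\alpha(1-\alpha)(1-\theta),\ \frac\theta n,\dots,\frac\theta n\Big)\preceq\theta\,\Sigma_0 .
\]
Therefore $\Sigma=(1-q)\Sigma_0+qH$ and $W\preceq(1-q)\theta\,\Sigma_0+qH$. It follows that
\[
(\theta+q)\Sigma-W\succeq q(1-q)\Sigma_0-q(1-q-\theta)H\succeq0 .
\]
By \eqref{eq:budget} and \eqref{eq:theta}, $\theta+q\le\delta$.

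\emph{Rescaling.} Multiply coordinates $1,\dots,n$ of every patch by $r=\lfloor\sqrt n\rfloor$, and halve all labels. Closeness and smoothness are unchanged. Before rescaling we had $\frac34\Sigma_0\preceq\Sigma\preceq\Sigma_0$, and $2n/3\le r^2\le n$. So now $\frac12I\preceq\Sigma\preceq I$. All patches have norm at most $\sqrt p$, and all labels lie in $[0,1]$. The filter $w_*=\frac12(1,\lambda u_1/r,\dots,\lambda u_n/r)$ has norm at most $1$ and loss at most $\nu^2$. This proves the first property.

Let $Z(a)$ be the rescaled input of type III. Its label is $\lambda\tau/4$, so $\tilde h(a)=\frac4\lambda h(Z(a))$ has error at most $16\,\ell(h)/(q\lambda^2)$. If $h=f(w,\cdot)$, then $\tilde h(a)=\frac1m\sum_i|v^\top a^i|$ with $v=\frac2\lambda(\lambda w_0,rw_1,\dots,rw_n)$.
\end{proof}

\begin{lem}\label{lem:np}
There is an absolute constant $\kappa>0$ with the following property. Suppose that a polynomial-time algorithm, given samples from any core of size $1$ that has a solution, returns a vector of expected error at most $\kappa$ for all large $n$. Then $\mathrm{NP}=\mathrm{RP}$.
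\end{lem}

\begin{proof}
Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. \citet{feige} shows that, for some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses.

Take such a formula with $M$ clauses. Besides coordinate $0$, use one coordinate for each variable and one for each clause, so that $n=8M/5$. For a clause $C$ whose literals have signs $s_j$, put
\[
c_C=-e_0+e_C+\sum_{j\in C}s_je_j ,
\]
and let $J_C$ be the support of $c_C$, which has five elements. Choose $C$ uniformly. Then choose $a$ uniformly among the six vectors $c_C/3$ and $e_j/3$, $j\in J_C$. Let $\tau=1/3$. By Cauchy--Schwarz,
\[
\E(v^\top a)^2\le\frac19\,\E\sum_{j\in J_C}v_j^2\le\frac19\Big(v_0^2+\frac8n\sum_{j\ge1}v_j^2\Big),
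\]
so this is a core.

Encode true as $+1$ and put $u_0=1$. For a satisfying assignment, $-1+\sum_{j\in C}s_ju_j\in\{-2,0,2\}$. We can thus choose $u_C\in\{\pm1\}$ with $|u^\top c_C|=1$, and this gives a solution.

Conversely, let $v$ be any vector. Changing its sign does not change its error, so assume $v_0\ge0$. Let $u=\sign(v)$, with $\sign(0)=1$. If $u$ violates $C$, then $|u^\top c_C|\ge3$. Since $|v_j-u_j|=\big||v_j|-1\big|$, this implies
\[
\big||v^\top c_C|-1\big|+\sum_{j\in J_C}\big||v_j|-1\big|\ge2 .
\]
These six numbers have mean square at least $1/9$, so the error of $v$ conditional on $C$ is at least $1/81$. For a formula of the second kind, every vector therefore has error at least $\epsilon_0/81$.

Put $\kappa=\epsilon_0/243$. Run the algorithm up to its time bound, compute the error of its output, and accept if this is less than $\epsilon_0/81$. By Markov's inequality, satisfiable formulas are accepted with probability at least $2/3$. Formulas of the second kind are never accepted.
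\end{proof}

\begin{lem}\label{lem:prg}
Under Assumption~\ref{asmp:prg}, for every $b\ge1$ there are $m$ and $\kappa_b>0$ for which the following task cannot be done in polynomial time for all large $n$. Given $p^b$ samples from any core of size $m$ that has a solution, return a function that can be evaluated in polynomial time and has expected error at most $\kappa_b$.
\end{lem}

\begin{proof}
Take $d$ and $P$ from the assumption with $s=\lceil b\rceil+1$. The predicate is not constant. Put $m=2|P^{-1}(1)|$ and $u_0=1$. Given a random tuple $S=(i_1,\dots,i_d)$, form for each $\chi\in P^{-1}(1)$ the two vectors
\[
\frac{c_\chi-(d-1)e_0}{2d+2},\qquad\frac{c_\chi+(d+1)e_0}{2d+2},\qquad\text{where }c_\chi=\sum_{l=1}^d\chi_le_{i_l}.
\]
Each of these $m$ vectors has norm at most $1$ and satisfies
\[
\E(v^\top a^i)^2\le\frac{2(d+1)^2v_0^2+(2d^2/n)\sum_{j\ge1}v_j^2}{(2d+2)^2}\le v^\top\Sigma_0v .
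\]
The number $t=u^\top c_\chi$ equals $d$ if $u_S=\chi$, and lies in $[-d,d-2]$ otherwise. So
\[
|t-(d-1)|+|t+(d+1)|=2d+2\,\ind{u_S=\chi}.
\]
Summing over $\chi$ shows that $u$ is a solution of the core with label
\[
\tau=\frac{d+2P(u_S)/m}{2d+2}.
\]
A sample of this core can be computed from $S$ and the bit $P(u_S)$.

The two values of $\tau$ differ by $1/(m(d+1))$. Put $\kappa_b=1/(40m^2(d+1)^2)$, and suppose that the task can be done. Given a challenge of length $n^s>p^b$, convert its first $p^b$ tuples and bits into samples and run the algorithm. Evaluate the resulting function on the last tuple, stopping both computations at their time bounds. Round to the nearer value of $\tau$, and accept if this predicts the last bit.

For pseudorandom bits, Markov's inequality shows that we accept with probability at least $9/10$. For uniform bits, the last bit is independent of the prediction, so we accept with probability at most $1/2$. The advantage is at least $2/5>1/3$, a contradiction.
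\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
Put $\Delta=\gamma-\delta$. We consider three cases.

\emph{Case 1: $\Delta>\gamma/20$.} Then $\Psi=\gamma\Phi\le\gamma\nu^2/(2\Delta)\le10\nu^2$. Let all patches equal one uniform vector in $\{\pm1\}^p$, and let $y=\pm\nu$ with an independent uniform sign. This distribution is in the class, with $w_*=0$. Every predictor has loss at least $\nu^2\ge\Psi/10$.

\emph{Case 2: $0<\Delta\le\gamma/20$.} Here $\nu>0$, because $\Phi>0$. Take
\[
\alpha=\max(4\Delta,\gamma\nu/5),\qquad q=\alpha/4,\qquad\lambda=\min(1,\nu/\alpha).
\]
These satisfy the hypotheses of Lemma~\ref{lem:embed}, and $q\lambda^2=\frac14\min(\alpha,\nu^2/\alpha)$. We have $\Phi\le\nu^2/\max(\nu,\Delta)\le\nu$, so $\alpha\ge\gamma\Phi/5$. Also $\alpha\le4\max(\nu,\Delta)$, so $\nu^2/\alpha\ge\Phi/4$. Hence $q\lambda^2\ge\gamma\Phi/20=\Psi/20$.

\emph{Case 3: $\Delta\le0$.} Take
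\[
\alpha=\gamma\nu/5,\qquad q=(\alpha+|\Delta|)/5,\qquad\lambda=1.
\]
These also satisfy the hypotheses of Lemma~\ref{lem:embed}. Since $\Phi\le\nu+2|\Delta|$ and $\gamma\le1/2$, we have $\Psi\le\gamma\nu+|\Delta|\le25q$.

In Cases 2 and 3 we have $q\lambda^2\ge\Psi/25$, and $k$ can be chosen independently of $p$. By Lemma~\ref{lem:embed}, a learner that attains loss $c\Psi$ with exponent $b$ gives expected error at most $400c$, from at most $p^b$ samples, on every core of a fixed size that has a solution. If the learner is proper, its output is a vector. Lemmas~\ref{lem:np} and~\ref{lem:prg} now give the theorem, with $c=\min(\kappa,1)/400$ and $c_b=\min(\kappa_b,1)/400$.

If $\nu=0$, we are in Case 3 with $\alpha=0$. Then we may take $k=2m$, which is $2$ in Lemma~\ref{lem:np}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:angle}]
The hypothesis gives $\tr\,W\le\rho^2\tr\,\Sigma\le\rho^2p$, so $W\preceq2p\rho^2\Sigma$. For $\rho\le\frac12p^{-1/2}$ the input is $\frac12$-close, and Theorem~\ref{thm:main} applies.

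For the converse, take any distribution in $\cC(\frac12,1,0)$ of dimension $p$. Put $p'=p^{\lceil1/a\rceil+1}$. Append to all patches of an input the same independent uniform vector $\chi\in\{\pm1\}^{p'}$, and extend $w_*$ by zeros. The hard instances of Theorem~\ref{thm:main} have symmetric $X$, so for them the new distribution is again in $\cC(\frac12,1,0)$. It satisfies
\[
\norm{Z_i-\Zb}/\norm{Z_i}\le4\sqrt{p/p'}\le(p+p')^{-1/2+a}
\]
for large $p$. A predictor for the new distribution, with $\chi$ fixed at random, has the same expected loss on the old one. A polynomial-time learner would therefore contradict the proof of part 3 of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of the Theorem in Section~\ref{sec:sphere}}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
We use the example of Section~\ref{sec:warm} outside a band around the equator, and encode quadratic equations in the grouping of the patches inside the band.

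\emph{Step 1: quadratic equations.} In positive 1-in-3 SAT, we are given triples of variables and must make exactly one variable in each triple true. This problem is NP-hard \citep{schaefer}. Index the variables by $3,\dots,n$, put $p=n+1$, and consider the following equations in $u\in\R^n$:
\[
u_1u_2=1,\qquad u_j^2-u_1^2=0\ \ (j\ge2),\qquad u_2(u_1+u_i+u_j+u_l)=0\ \ \text{for each triple }\{i,j,l\}.
\]
Write them as $u^\top M_ju=c_j$ for $j=1,\dots,m$. Here $m\le p^3$ and $c_j\in\{0,1\}$, and each $M_j$ is symmetric with trace zero and norm at most $1$. A satisfying assignment, with $u_1=u_2=1$, gives a solution in $\{\pm1\}^n$.

Conversely, suppose that for some $v\in\R^n$ and $t\in\R$,
\begin{equation}\label{eq:approx}
|t\,v^\top M_jv-c_j|\le0.01\quad\text{for all }j .
\end{equation}
Put $\tilde v=\sqrt{|t|}\,v$. The number $|\tilde v_1\tilde v_2|$ is within $0.01$ of $1$ and lies between $\tilde v_1^2$ and $\tilde v_2^2$. So every $\tilde v_j^2$, and hence every $|\tilde v_j|$, is within $0.03$ of $1$. For each triple we then have $|\tilde v_1+\tilde v_i+\tilde v_j+\tilde v_l|\le0.02$, so the four signs sum to zero. Thus $(\sign(v_1v_j))_{j\ge3}$ is a satisfying assignment.

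\emph{Step 2: tilting the band.} Let $z=(s,x)\in\R\times\R^n$ be uniform on the sphere of radius $\sqrt p$. The direction $\hat x=x/\norm x$ is uniform and independent of $s$. Put $\beta=(\delta-\frac12)/2\le\frac14$ and $B=\{|s|\le\beta\}$. The density of $s$ converges to the standard normal density uniformly on $[-\beta,\beta]$, so for large $p$ it lies in $[\frac14,\frac12]$ there. Hence $\beta/2\le\prob[B]\le\beta$.

Let $\mu$ be the law of $z$ given $B$. For symmetric $M$ with trace zero and $\norm M\le1$, let $\mu_M$ be the probability measure with density $1+\hat x^\top M\hat x$ relative to $\mu$. For a filter $w=(w_0,v)$, the matrix $\E_\mu[\sigma(w^\top z)\hat x\hat x^\top]$ commutes with every orthogonal map that fixes $v$. It is therefore a combination of $I$ and $vv^\top$, and
\begin{equation}\label{eq:tilt}
\E_{\mu_M}\,\sigma(w^\top z)=F(w)+G(w)\,v^\top Mv ,
\end{equation}
where $F$ and $G$ depend only on $w_0$ and $\norm v$.

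For $u\in\{\pm1\}^n$, let $w_*=\frac12\big(1,\frac{\beta}{2p}u\big)$. For this filter the right side of \eqref{eq:tilt} has the form $F_*+G_*\,u^\top Mu$, where $F_*$ and $G_*$ do not depend on $u$. We claim that
\begin{equation}\label{eq:G}
G_*\ge\frac{\beta}{128\,p^3}.
\end{equation}
Put $\omega=u^\top\hat x/\sqrt n$. On $B$ we have $w_*^\top z=\frac12(s+r\omega)$, where $r=\frac\beta{2p}\sqrt{n(p-s^2)}\in[\beta/4,\beta/2]$. Take $M=(uu^\top-I)/n$ in \eqref{eq:tilt}, and average over the signs of $s$ and $\omega$. This gives
\[
(n-1)G_*=\Cov\big(\psi(|\omega|),\omega^2\big),\qquad\text{where }\psi(t)=\tfrac14\E_\mu\max(|s|,rt).
\]
Under $\mu$, the density of $s$ is at least $1/(4\beta)$. So for almost every $t\in(0,1)$,
\[
\psi'(t)=\tfrac14\E_\mu\big[r\,\ind{|s|<rt}\big]\ge\frac14\cdot\frac\beta4\cdot\frac{\beta t}2\cdot\frac1{4\beta}=\frac{\beta t}{128}.
\]
Thus $\psi(t)-\beta t^2/256$ is nondecreasing. Two nondecreasing functions of $|\omega|$ have nonnegative covariance, so
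\[
(n-1)G_*\ge\frac\beta{256}\Var(\omega^2)=\frac\beta{256}\cdot\frac{2(n-1)}{n^2(n+2)} .
\]
This proves \eqref{eq:G}. The numbers $F_*$ and $G_*$ are explicit integrals over $(s,\omega)$. Numerical integration gives, in polynomial time, approximations $\tilde F$ and $\tilde G$ with error at most $p^{-b-4}$.

\emph{Step 3: the distribution.} Let $k=2p^{2b+2}$, and draw $z=(s,x)$ from the sphere.
\begin{enumerate}
\item[I.] If $s>\beta$, half of the patches are $(s,x)$ and half are $(s,-x)$. The label is $s/2$.
\item[II.] If $s<-\beta$, all patches equal $z$. The label is $0$.
\item[III.] Otherwise, choose $j\le m$ and a sign $\pm$ uniformly, and draw the $k$ patches independently from $\mu_{\pm M_j}$. The label is $\tilde F\pm\tilde Gc_j$.
\end{enumerate}
This can be sampled efficiently without a satisfying assignment. Since $\mu_M+\mu_{-M}=2\mu$, every patch is exactly uniform on the sphere. So $\Sigma=I$ and the input is $\frac12$-smooth. Type II contributes nothing to $W$, and
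\[
W\preceq\E\big[(0,x)(0,x)^\top\ind{s>\beta}\big]+\E\big[zz^\top\ind{B}\big]\preceq\tfrac12I+2\beta I=\delta I .
\]
Here the first term is bounded using the symmetry $s\mapsto-s$. The second is diagonal, with entries at most $\prob[B]\,p/n\le2\beta$.

Suppose that the instance is satisfiable, with solution $u$. The filter $w_*$ has norm at most $1$. Since $\frac\beta{2p}|u^\top x|\le\beta/2$, it is exact on types I and II. On type III, given $j$ and the sign, its output is an average of $k$ independent variables in $[0,1]$ with mean $F_*\pm G_*c_j$. Hence
\[
\ell(w_*)\le\frac1k+4p^{-2b-8}\le p^{-2b},
\]
and the distribution belongs to the class in the theorem.

\emph{Step 4: decoding.} Let $w=(w_0,v)$ be any filter, and fix $j$. By Jensen's inequality and \eqref{eq:tilt},
\begin{align*}
\ell(w)&\ge\frac{\prob[B]}{2m}\sum_{\pm}\Big(F(w)-\tilde F\pm\big(G(w)\,v^\top M_jv-\tilde Gc_j\big)\Big)^2\\
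&\ge\frac{\beta}{2p^3}\big(G(w)\,v^\top M_jv-\tilde Gc_j\big)^2 .
\end{align*}
On a satisfiable instance, the supposed learner returns a filter with $\ell(w)\le3p^{-10}$ with probability at least $2/3$. In that event, \eqref{eq:G} shows that $t=G(w)/\tilde G$ satisfies
\[
(t\,v^\top M_jv-c_j)^2=O(\beta^{-3}p^{-1})\quad\text{for all }j.
\]
For large $p$ this implies \eqref{eq:approx}. The signs of $v$ then give a satisfying assignment, which we can verify. Hence positive 1-in-3 SAT is in $\mathrm{RP}$.
\end{proof}

\end{document}
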